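# Maximum Edge-Disjoint Paths in Planar Graphs with Congestion 1: Polynomial Gaps for Small Extended Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract—** Séguin-Charbonneau and Shepherd showed that the flow relaxation for maximum edge-disjoint paths has a constant integrality gap in planar graphs if congestion 2 is allowed. They asked whether a stronger linear program achieves this without congestion. We give a negative answer for small extended formulations. These are relaxations whose constraints may depend on the graph and on a list of candidate pairs, but not on which of the pairs are requested. On a planar graph with $n$ nodes and maximum degree 3, every such linear program of polynomial size has gap $\Omega(n^{1/10}/\log^4 n)$. A constant gap requires $\exp(\Omega(n^{1/20}/\log n))$ inequalities. We then show that for some $\delta>0$, every semidefinite extended formulation of size at most $\exp(n^\delta)$ has gap at least $n^\delta$. The results use no complexity assumption, and they also hold for node-disjoint paths in grids.

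**Keywords—** edge-disjoint paths, planar graphs, integrality gaps, extended formulations

## 1. Introduction

An instance of the maximum edge-disjoint path problem (MEDP) is an undirected graph $G$ on $n$ nodes and a set $S$ of node pairs, called *demands*. A set of demands is *routable* if its pairs can be joined by edge-disjoint paths. We write $\mathrm{OPT}(S)$ for the largest size of a routable subset of $S$.

The multicommodity flow relaxation has integrality gap $O(\sqrt n)$ [6], and this is attained in planar graphs [11]. The example is built on a *wall*. For us, this is a square grid in which each node is replaced by two adjacent copies. The first copy takes the left and top edges, and the second takes the right and bottom edges.

Congestion removes this obstruction. Improving on [5], Séguin-Charbonneau and Shepherd [17] route a constant fraction of the fractional optimum in any planar graph, using each edge at most twice. The wall shows that congestion 2 is needed for this particular relaxation. In their conclusions they propose strengthening the relaxation to obtain a constant gap in all planar graphs. We show that no small formulation does so.

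Some restriction on relaxations is needed, since the single inequality $\sum_{d\in S}x_d\le \mathrm{OPT}(S)$ has no gap. We use the standard model of extended formulations [18], [2], [16]. Fix $G$ and a list $\mathcal D$ of candidate demands. A *linear relaxation of size $r$* for $(G,\mathcal D)$ is a set $\mathcal K\subseteq\mathbb R^{\mathcal D}$ such that:

1. $\mathcal K$ contains the incidence vector of every routable subset of $\mathcal D$;
2. $\mathcal K$ is the projection of a polyhedron defined by $r\ge1$ inequalities, with any number of equations and extra variables.

In a *semidefinite relaxation of size $r$*, the inequalities are replaced by an $r\times r$ linear matrix inequality. For $S\subseteq\mathcal D$, let $x(S)=\sum_{d\in S}x_d$ and $\mathrm{val}(S)=\sup_{x\in\mathcal K}x(S)$. The *gap* is the maximum of $\mathrm{val}(S)/\mathrm{OPT}(S)$ over nonempty $S\subseteq \mathcal D$.

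**Theorem 1.1.** *Every sufficiently large wall $G$, with $n$ nodes, has a list $\mathcal D$ such that every linear relaxation of size $r$ for $(G,\mathcal D)$ has gap*
$$\Omega\!\left(\frac{n^{1/10}}{\log^2(rn)\,\log^2 n}\right).$$

**Theorem 1.2.** *There is a constant $\delta>0$ for which the following holds. Every sufficiently large wall $G$, with $n$ nodes, has a list $\mathcal D$ such that every semidefinite relaxation of size at most $\exp(n^\delta)$ for $(G,\mathcal D)$ has gap at least $n^\delta$.*

The same proofs apply to node-disjoint paths in square grids. The theorems also cover any rule that builds a relaxation from the instance itself, provided that feasible points for $\mathcal D$ restrict to feasible points for $S$. The size is then measured on $\mathcal D$. Examples are the edge-flow relaxation and its Sherali–Adams and Lasserre strengthenings.

The $\sqrt n$ barrier can be broken in some planar settings. Chuzhoy and Kim [7] give an $\tilde O(n^{1/4})$-approximation for walls and grids, and an $\tilde O(n^{9/19})$-approximation is known for planar node-disjoint paths [8]. The closest lower bound is due to Chuzhoy, Kim and Nimavat [9]. They prove $n^{\Omega(1/(\log\log n)^2)}$-hardness for walls and grids, assuming $\mathrm{NP}\not\subseteq\mathrm{RTIME}(2^{n^\epsilon})$ for some $\epsilon>0$. Their result concerns all polytime algorithms, while ours concerns relaxations. In return, our gaps are polynomial and unconditional.

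Size lower bounds for approximate formulations have been developed for constraint satisfaction problems in [4], [14], [16], [3]. Exponential bounds for problems such as the travelling salesman problem appeared recently [19]. We know of no earlier polynomial gap for general extended formulations of planar MEDP.

We now outline the approach. Terminals are placed on short horizontal paths, called *sticks*. Wide *ribbons* of parallel paths can be steered through the sticks in many ways, which gives a rich family of large routings. On the other hand, planar separators show that few demands are routable if small sets of sticks span few demands (Section 2). Encoding a graph by blocks of terminals, and bounding routings by separators, follows [9]. It remains to show that a small relaxation containing all the ribbon routings overestimates some sparse demand set. Section 3 does this for linear programs and Section 4 for semidefinite programs.

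## 2. Ribbons and Sticks

We describe routings in the grid. A terminal at a grid node is placed at its first copy in the wall. Node-disjoint paths in the grid then give node-disjoint paths in the wall.

### 2.1. Routing Along Ribbons

Fix positive integers $Q$ and $h$, and let $K=Qh$. A *gate* is a horizontal grid path with $2K$ nodes. Starting from one of its ends, we divide it into *slots* $0,\dots,2Q-1$ of $h$ nodes each. The nodes of a slot, in the same direction, are its *ports* $0,\dots,h-1$.

**Lemma 2.1.** *A grid of side at least $2K(\lceil\sqrt\ell\rceil+1)$ contains $\ell$ disjoint gates with the following property. Give each gate $v$ any offset $z_v\in\{0,\dots,Q-1\}$. Then there are node-disjoint paths $P_{j,\lambda}$, for $0\le j<Q$ and $0\le\lambda<h$, such that $P_{j,\lambda}$ visits port $\lambda$ of slot $j+z_v$ in every gate $v$.*

We call the paths *lanes*. The $h$ lanes with first index $j$ form *ribbon* $j$.

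*Proof:* Let $g=\lceil\sqrt\ell\rceil$. Take $g$ adjacent vertical strips of $2K$ columns each, and place gates across each strip in rows $2K,4K,\dots,2Kg$. The lanes travel down the first strip, up the second, and so on. Gates are numbered from the left in odd strips and from the right in even strips. At each gate the lanes must occupy $K$ consecutive nodes.

Between consecutive gates of a strip, all lanes shift by the same amount, say to the right. The $i$th lane from the right runs vertically for $i$ rows, moves horizontally to its new column, and continues vertically. Of any two lanes, the right one finishes its horizontal move before the left one starts, so they do not meet.

Between strips, the lanes make nested U-turns in the $K$ rows beyond the last gate. This reverses their order, as the numbering requires. ■

Thus a set of demands is routable if, for some offsets, each demand has both ends on a lane of its own.

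### 2.2. From Sparse Demands to Small Routings

We designate $M\ge h$ slots as *sticks*, and place all terminals on them. A *matching* is a set of demands with no common terminals.

We use Frederickson's theorem [10]. For $1\le\rho\le T$, the edges of a planar graph on $T$ nodes can be partitioned into $O(T/\rho)$ regions, each with $O(\rho)$ nodes and $O(\sqrt\rho)$ boundary nodes. A boundary node is one that lies in more than one region.

**Lemma 2.2.** *There is an absolute integer constant $C_0$ with the following property. Suppose that any $C_0h$ or fewer sticks contain both ends of at most $\beta$ demands from any matching in $S$. Then in the wall, $\mathrm{OPT}(S)=O(M+M\beta/h)$.*

*Proof:* Consider an optimal routing. Since degrees are at most 3, two of its paths can meet only at an end of one of them. Each end lies on at most two other paths. The intersection graph of the paths therefore has average degree at most 8, and we may keep $\mathrm{OPT}(S)/9$ node-disjoint paths. Their demands form a matching.

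In the wall, each stick is a path with $2h$ nodes. Take the union of the sticks and the kept paths. Suppress the nodes outside the sticks, all of which have degree 2, and merge parallel edges. This gives a planar graph with $2hM$ nodes. Divide it with $\rho=h^2$. There are $O(M/h)$ regions and $O(M)$ boundary nodes.

A stick meeting a region either lies wholly in it or contains one of its boundary nodes. There are $O(h)$ sticks of each kind, so each region meets at most $C_0h$ sticks for a suitable $C_0$. At most $O(M)$ kept paths contain a boundary node. Every other kept path lies in one region, and a region holds at most $\beta$ of them. ■

## 3. The Lower Bound for Linear Relaxations

### 3.1. Overview

We arrange that the difference of the offsets of two gates selects a demand between them. The set $S$ asks for one random difference for each pair of gates. It is sparse, so it has no large routing.

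We then tilt the uniform distribution on offsets towards the requested differences. The tilt takes negative values, but a small linear program cannot detect this. It is a first-order form of pseudocalibration, which Brown-Cohen and Raghavendra [3] applied to linear programs. The separate treatment of concentrated slack functions follows [4].

### 3.2. The Demands

Let $p$ be a large integer and set $Q=h=p^2$. We use two sets $U,V$ of $Q$ gates, each indexed by $\mathbb Z_Q$. Lemma 2.1 needs a grid of side $O(p^5)$, so we may take $p=\Theta(n^{1/10})$.

Let $A=\{0,1,\dots,p-1\}$ and $B=\{0,p,\dots,(p-1)p\}$. Every $\sigma\in\mathbb Z_Q$ is uniquely $b(\sigma)-a(\sigma)$ modulo $Q$, with $a(\sigma)\in A$ and $b(\sigma)\in B$. The sticks of a gate in $U$ are the slots whose residue modulo $Q$ lies in $A$. For gates in $V$ we use $B$. Hence $M=4p^3$.

For $e=(u,v)\in U\times V$ and $\sigma\in\mathbb Z_Q$, we define a set $\mathcal D(e,\sigma)$ of four demands. They join slot $a(\sigma)$ or $a(\sigma)+Q$ of $u$ to slot $b(\sigma)$ or $b(\sigma)+Q$ of $v$. Both ends use port $u+v \bmod Q$. These sets are disjoint, and $\mathcal D$ is their union.

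Choose independent uniform $\sigma_e\in\mathbb Z_Q$, and let $S=\bigcup_e\mathcal D(e,\sigma_e)$.

**Lemma 3.1.** *With probability $1-o(1)$, $\mathrm{OPT}(S)=O(p^3\log p)$.*

*Proof:* Fix at most $C_0h$ sticks, of which $n_u$ lie in gate $u$. For $e=(u,v)$, the probability that they contain both ends of a demand in $\mathcal D(e,\sigma_e)$ is at most $n_un_v/Q$. These events are independent, and their probabilities sum to at most $C_0^2h$.

By Chernoff's bound, for $s\ge6C_0^2h$, at least $s$ of them occur with probability at most $2^{-s}$. There are at most $(M+1)^{C_0h}$ choices of sticks. So with probability $1-o(1)$, Lemma 2.2 applies with $\beta=O(h\log p)$. ■

### 3.3. From Offsets to Fractional Points

Let $z\in\mathbb Z_Q^{U\cup V}$ be a uniform vector of offsets. For $e=(u,v)$, put $j_e=a(z_v-z_u)-z_u \bmod Q$. Then
$$j_e+z_u\equiv a(z_v-z_u),\qquad j_e+z_v\equiv b(z_v-z_u).$$
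So lane $P_{j_e,u+v}$ contains both ends of a demand $d_e(z)\in\mathcal D(e,z_v-z_u)$. We assign $d_e(z)$ to this lane.

Each $j_e$ is uniform, and the $Q$ pairs with a given value of $u+v$ share no gates. Hence the number of demands assigned to a lane is binomial with parameters $Q$ and $1/Q$.

Let $L=\lceil\ln p\rceil$, and call $z$ *good* if no lane receives more than $L$ demands. For large $p$,
$$\Pr[z\text{ is not good}]\le Q^2/L!\le Q^{-6}.\tag{1}$$
For good $z$, the demands $d_e(z)$ split into $L$ routable sets. Let $x^z$ be $1/L$ times the incidence vector of these demands. For other $z$, let $x^z=0$. Every relaxation contains all the points $x^z$, by convexity.

### 3.4. Analysis

Let $I_e(z)$ indicate the event $z_v-z_u=\sigma_e$, and define
$$Z(z)=\sum_e\,(QI_e(z)-1).$$
Although $Z$ may be as small as $-Q^2$, a fixed density that is not too concentrated is very unlikely to see this.

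**Lemma 3.2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $t\ge\ln Q^2$, and let $g:\mathbb Z_Q^{U\cup V}\to[0,e^t]$ have mean 1. With probability at least $1-e^{-t^2}$ over the $\sigma_e$, we have $\mathbb E_z[gZ]\ge-C_1t^2$.*

*Proof:* For $e=(u,v)$ and $\sigma\in\mathbb Z_Q$, let
$$X_e(\sigma)=Q\,\mathbb E_z\big[g(z)\mathbf 1_{z_v-z_u=\sigma}\big]-1.$$
Then $X_e\ge-1$, the mean of $X_e$ is zero, and $\mathbb E_z[gZ]=\sum_eX_e(\sigma_e)$. Put
$$\psi_e=\min(X_e,1),\qquad W_e=\mathbb E_\sigma[X_e\psi_e],\qquad W=\sum_eW_e.$$

For $x\ge-1$ we have $\exp(-x)\le1-x+x\min(x,1)$. By independence, $\mathbb E\exp(-\sum_eX_e(\sigma_e))\le\exp(W)$. Markov's inequality gives $\sum_eX_e(\sigma_e)\ge-W-t^2$ with the required probability. It remains to prove that $W=O(t^2)$.

Let $\kappa_e=\psi_e-\mathbb E\psi_e$. This function has mean zero, and satisfies
$$|\kappa_e|\le2,\qquad \mathbb E\kappa_e^2\le W_e,\qquad \mathbb E_z[g(z)\kappa_e(z_v-z_u)]=W_e.$$
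Define $\Phi_v(y)=\sum_{u\in U}\kappa_{uv}(y-z_u)$ and $W_v=\sum_uW_{uv}$. Then
$$W_v=\mathbb E_z[g\,\Phi_v(z_v)],\qquad W=\mathbb E_z\Big[g\sum_v\Phi_v(z_v)\Big].\tag{2}$$
Both integrands are at most $2Q^2e^t\le2e^{2t}$. So an event of probability $O(e^{-2t})$ contributes at most $O(1)$ to (2). We now bound the sums under uniform $z$, in the manner of tail bounds for U-statistics [12].

*Step 1.* For fixed $v$ and $y$, the terms of $\Phi_v(y)$ are independent, with mean zero and total variance at most $W_v$. Apply Bernstein's inequality and a union bound over the $Q^2\le e^t$ pairs $(v,y)$. Except with probability $O(e^{-2t})$,
$$|\Phi_v(y)|=O\big(\sqrt{tW_v}+t\big)\quad\text{for all }v,y.$$
By (2), $W_v=O(\sqrt{tW_v}+t)$, and so $W_v=O(t)$. The displayed bound is therefore $O(t)$.

*Step 2.* Let $\|\Phi\|^2=\sum_v\mathbb E_y\Phi_v(y)^2$. This is a function of $(z_u)_{u\in U}$ with mean at most $W$. Changing one $z_u$ changes $\|\Phi\|$ by at most $2(\sum_vW_{uv})^{1/2}$. The squares of these bounds sum to $4W$. By the bounded differences inequality, $\|\Phi\|^2=O(tW)$ except with probability $e^{-2t}$.

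*Step 3.* Fix $(z_u)_{u\in U}$ satisfying the conclusions of both steps. The variables $\Phi_v(z_v)$ are now independent, have mean zero, and are bounded by $O(t)$. Their total variance is $O(tW)$. By Bernstein's inequality, their sum is $O(t\sqrt W+t^2)$ except with probability $e^{-2t}$.

Thus (2) gives $W=O(t\sqrt W+t^2)$, and hence $W=O(t^2)$. ■

*Proof of Theorem 1.1:* Consider a linear relaxation of size $r$. Extend each $x^z$ to a feasible point of the defining polyhedron, and let $g_i(z)\ge0$ be its slack in inequality $i$. These functions do not depend on $S$.

Let $t=\ln(rQ^2)$. Call $g_i$ *flat* if $\max g_i\le e^t\,\mathbb Eg_i$. Set $\theta=1/(C_1t^2)\le1/2$ and define the tilt
$$T=1+\theta Z.$$
We have $\mathbb ET=1$ and $-Q^2\le T\le Q^3$.

By Lemma 3.2, with probability at least $1-re^{-t^2}=1-o(1)$, every flat $g_i$ satisfies $\mathbb E[Tg_i]\ge0$. Fix $S$ for which both this and Lemma 3.1 hold.

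Let $F(z)=x^z(S)$. For good $z$, this equals $\frac1L\sum_eI_e(z)$. The $I_e$ are pairwise independent with mean $1/Q$, so
$$\mathbb E\Big[T\sum_eI_e\Big]=Q+\theta(Q^2-Q)\ge\theta Q^2+1.$$
By (1), vectors $z$ that are not good contribute at most 1 to this. Hence $\mathbb E[TF]\ge\theta Q^2/L$.

We may assume that $c=\mathrm{val}(S)$ is finite. By duality, there are $\mu_i\ge0$ with
$$c-F(z)=\sum_i\mu_ig_i(z)\quad\text{for all }z.$$
Since $F\ge0$, each $\mu_ig_i$ is at most $c$. If $g_i$ is not flat, then $\mu_i\mathbb Eg_i\le ce^{-t}$, and so $\mathbb E[T\mu_ig_i]\ge-Q^2ce^{-t}=-c/r$.

Multiplying the dual identity by $T$ and averaging gives $c-\mathbb E[TF]\ge-c$. Therefore
$$\mathrm{val}(S)\ge\frac{\theta Q^2}{2L}=\Omega\!\left(\frac{p^4}{t^2\log p}\right).$$
Since $\mathrm{OPT}(S)=O(p^3\log p)$ and $t=O(\log(rn))$, the theorem follows. ■

## 4. A Lower Bound for Semidefinite Relaxations

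### 4.1. Overview

We start from a labelling problem that fools low-degree sums of squares. As in the work of Bhaskara et al. [1] on dense subgraphs, it comes from constraints with polynomial arity and alphabet size. We hide its labels behind *keys*, in the spirit of the gadgets of [14]. The requested demands will depend on the keys, but the routings will not. Finally, following the plan of Lee, Raghavendra and Steurer [16], we show that for some choice of keys a small relaxation behaves like a low-degree sum of squares.

A function on a product set has *degree* at most $d$ if it is a sum of functions of at most $d$ coordinates each. A *pseudo-expectation of order $d$* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2d$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $f$ has degree at most $d$. In particular, it is nonnegative on every nonnegative function of at most $d$ coordinates.

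We use the following case of the main theorem of Kothari, Mori, O'Donnell and Witmer. In their notation, $\tau=3$, $\zeta=1/2$ and $\mathrm{SMALL}=k^2$.

**Theorem 4.1** ([15]). *Let $k$ be large, and consider constraints of arity $k$ on at least $2k^2$ variables over a finite alphabet. Suppose that the satisfying tuples of each constraint support a pairwise uniform distribution. Suppose also that any $j\le2k^2$ constraints involve at least $(k-5/4)j$ variables. Then some pseudo-expectation of order $\Omega(k^2)$ gives value 1 to the indicator of every constraint. The hidden constant does not depend on the alphabet.*

### 4.2. A Locally Sparse Labelling Problem

A *labelling problem* consists of a graph $(I,E)$, an alphabet $\Sigma$, and a set of allowed label pairs for each edge. Its *label graph* $H$ has node set $I\times\Sigma$. It joins $(i,\omega)$ to $(i',\omega')$ if $ii'\in E$ allows $(\omega,\omega')$. For $z\in\Sigma^I$, let $\mathrm{sat}_e(z)$ indicate that $e$ receives an allowed pair.

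**Lemma 4.1.** *For every large power of two $k$, there is a labelling problem with $N=2k^{14}$ nodes, $h=k^{15}$ edges, and alphabet $\Sigma=\mathbb F_2^{\,s}$ of size $k^{O(1)}$, such that:*

*(i) any $\nu\le k^{16}$ nodes of $H$ span at most $22\nu$ edges;*

*(ii) some pseudo-expectation of order $\Omega(k)$ on $\Sigma^I$ has $\tilde{\mathbb E}\,\mathrm{sat}_e=1$ for all $e\in E$.*

*Proof:* Let $m=k^{14}$, $q=k^{64}$ and $|\Sigma|=q^9$. Fix a subspace $\Sigma_0\subseteq\Sigma$ of size $q$. Take $m$ variables with values in $\Sigma_0$, and $m$ constraints. Each constraint $c$ picks $k$ distinct random variables. It also picks an independent uniform tuple $\pi_c(\omega)\in\Sigma_0^k$ for each $\omega\in\Sigma$. These are its satisfying tuples.

Let $(I,E)$ be the incidence graph of constraints and variables. The edge from $c$ to its $l$th variable allows the pairs $(\omega,\pi_c(\omega)_l)$. We check that three properties hold with probability $1-o(1)$.

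*Sparsity.* Any $22\nu$ specified edges all appear in $H$ with probability at most $q^{-22\nu}$. For $\nu\le k^{16}$ we have $\nu^2\le\sqrt q$. So the probability that some $\nu$ nodes span $22\nu$ edges is at most
$$(N|\Sigma|)^\nu(\nu^2/q)^{22\nu}\le q^{10\nu}q^{-11\nu}.$$
Summing over $\nu$ gives (i).

*Expansion.* Expose the variables of $j\le2k^2$ given constraints one at a time. Each repeats an earlier variable with probability at most $2jk/m$. So the probability that some $j$ constraints have at least $5j/4$ repeats is at most
$$(3m/j)^j(6jk^2/m)^{5j/4}\le\big(O(k^{-1/2})\big)^j.$$
The sum over $j$ is $o(1)$.

*Pairwise uniformity.* List the $\ell\le k^2q^2\le q^3$ nontrivial characters of $\Sigma_0^k$ that involve at most two coordinates. For a fixed $c$, let $v_\omega\in\{\pm1\}^\ell$ be their values at $\pi_c(\omega)$. We need the origin to lie in the convex hull of the $v_\omega$.

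By Hoeffding's inequality, we may assume the following for all $c$. Each coordinate of $v_\omega$, and each product of two distinct coordinates, has average at most $1/(3\ell)$ in absolute value.

Suppose that a unit vector $u$ has $X_\omega=u\cdot v_\omega\ge0$ for all $\omega$. Since $X_\omega\le\|u\|_1\le\sqrt\ell$, we get
$$\tfrac23\le\mathbb E_\omega X_\omega^2\le\sqrt\ell\;\mathbb E_\omega X_\omega\le\tfrac13.$$
This is impossible, so the origin is in the convex hull.

Theorem 4.1 now applies. Given values for the variables, label each variable by its value. Label each constraint $c$ by the first $\omega$ for which $\pi_c(\omega)$ agrees with these values, or by 0 if there is none. Each label depends on at most $k$ variables, so we obtain a pseudo-expectation of order $\Omega(k)$ on $\Sigma^I$. For an edge $e$ at $c$, the function $\mathrm{sat}_e$ depends only on the variables of $c$, and lies between the indicator of $c$ and 1. This gives (ii). ■

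### 4.3. From Labellings to Demands

*4.3.1. Keys:* Let $w=2N|\Sigma|$. Let $Y$ be the field of characteristic 2 with $N|\Sigma|w^4$ elements, and fix a surjective $\mathbb F_2$-linear map $\eta:Y\to\Sigma$. A *key* is a vector $a\in(Y\setminus\{0\})^I$. It *decodes* $y\in Y^I$ to the labelling
$$a\circ y=(\eta(a_iy_i))_{i\in I}.$$

*4.3.2. Sticks:* We use $Q$ ribbons of width $h$, where $Q$ is a sufficiently large fixed power of $k$. Ports are identified with the edges of $E$. Each $i\in I$ owns $10Q$ gates. Each gate has one stick, in slot $Q-1$, so its offset can send any chosen ribbon through that stick. There are $M=10QN$ sticks.

The grid needs only $k^{O(1)}$ nodes, so in a given wall we may take $k=n^{\Omega(1)}$.

For every *triple* $(j,i,y)$, where $j$ is a ribbon, $i\in I$ and $y\in Y$, choose an independent uniform stick $\phi_j(i,y)$ owned by $i$. Ribbon $j$ *wins* at $(i,y)$ if $\phi_j(i,y)\ne\phi_{j'}(i,y)$ for all $j'<j$.

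Given a set of sticks, call a triple *paired* if it is mapped into the set, and so is another triple with the same ribbon.

**Lemma 4.2.** *The maps $\phi_j$ can be chosen so that at least $3Q/4$ ribbons win at each $(i,y)$, and each set of $\alpha=C_0h$ sticks has fewer than $4\alpha$ paired triples.*

*Proof:* Given the earlier ribbons, each ribbon loses with probability at most $1/10$. So the first property fails with probability at most $N|Y|e^{-\Omega(Q)}=o(1)$.

If the second property fails, we can select $\nu\in\{4\alpha,4\alpha+1\}$ triples mapped into the set, so that every ribbon among them occurs at least twice. Choose the sticks, then at most $\nu/2$ ribbons, and then the triples. For each $\nu$, the failure probability is at most
$$(10QN)^{\nu/4}\,Q^{\nu/2}\,(\nu N|Y|)^\nu\Big(\frac{\alpha}{10Q}\Big)^\nu=\big(k^{O(1)}Q^{-1/4}\big)^\nu.$$
The factor $k^{O(1)}$ does not depend on $Q$, so this is $o(1)$ for our choice of $Q$. ■

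*4.3.3. Demands:* Fix such maps. For an edge $e=ii'$ and $y,y'\in Y$, let $d(j,e,y,y')$ be the demand joining port $e$ of $\phi_j(i,y)$ to port $e$ of $\phi_j(i',y')$. The list $\mathcal D$ consists of all these demands.

For a key $a$, let $S_a$ contain the demands $d(j,e,y,y')$ for which $e$ allows $(\eta(a_iy),\eta(a_{i'}y'))$.

**Lemma 4.3.** *For every key $a$, $\mathrm{OPT}(S_a)=O(QN)$.*

*Proof:* Fix $\alpha$ sticks, and a matching in $S_a$ with all its ends on them. Each of its demands comes from two paired triples whose decoded labels are adjacent in $H$.

The paired triples decode to fewer than $4\alpha\le k^{16}$ nodes of $H$. By Lemma 4.1(i), the graph induced on these nodes has an orientation with out-degree at most 44.

Charge a demand on edge $e$ to the pair formed by its tail triple and $e$. This pair determines a terminal of the demand, so it is charged at most once. Each triple is charged with at most 44 edges $e$. Hence Lemma 2.2 applies with $\beta=176\alpha=O(h)$. ■

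*4.3.4. Routings:* For $y\in Y^I$ and $e=ii'$, let $R_e(y)$ contain $d(j,e,y_i,y_{i'})$ for each ribbon $j$ that wins at both $(i,y_i)$ and $(i',y_{i'})$. Winning ribbons use distinct sticks, so $|R_e(y)|\ge Q/2$.

The disjoint union $R(y)=\bigcup_eR_e(y)$ is routable. Indeed, choose offsets that send ribbon $j$ through $\phi_j(i,y_i)$ whenever it wins at $(i,y_i)$. Then $d(j,e,y_i,y_{i'})$ has both ends on lane $P_{j,e}$.

The set $R_e(y)$ depends only on $y_i$ and $y_{i'}$, and
$$|S_a\cap R_e(y)|\ge\tfrac Q2\,\mathrm{sat}_e(a\circ y).\tag{3}$$

### 4.4. Smoothing Matrix-Valued Functions

We write $\|\cdot\|$ for the Frobenius norm. The characters $\chi$ of $\Sigma^I$ take values $\pm1$. Let $|\chi|$ be the number of coordinates $i\in I$ on which $\chi$ depends.

The next proof takes square roots one coordinate at a time. As we recall it, this idea comes from recent work on exponential semidefinite lower bounds (see [19] for such bounds), and we claim no credit for it. We prove in full the large-alphabet form that we need.

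**Lemma 4.4.** *Let $B(y)$, for $y\in Y^I$, be positive semidefinite matrices of the same order. For each key $a$ there is a positive semidefinite matrix $\Gamma_a$, with blocks indexed by pairs of characters, such that for all $z\in\Sigma^I$,*
$$\mathbb E_y[B(y)\mid a\circ y=z]=\sum_{\chi,\chi'}w^{-|\chi|-|\chi'|}\chi(z)\chi'(z)\,\Gamma_a[\chi,\chi'].\tag{4}$$
*Moreover, $\mathbb E_a\|\Gamma_a\|^2\le3\,\mathbb E_y\|B(y)\|^2$.*

*Proof:* We first treat a single coordinate, and obtain the factor $1+1/N$ in place of 3. Let $B_z$ be the left side of (4), and let $\bar B=\mathbb E_yB(y)=\mathbb E_zB_z$.

Expand $B_z^{1/2}=\sum_\chi\chi(z)C_\chi$, where the $C_\chi$ are symmetric. Let $C$ be the row of blocks $w^{|\chi|}C_\chi$, and put $\Gamma_a=C^{\mathsf T}C$. Then (4) holds.

By Parseval's identity, $\sum_\chi C_\chi^2=\bar B$. With $\Delta=\sum_{\chi\ne1}C_\chi^2$, it follows that
$$\|\Gamma_a\|=\|CC^{\mathsf T}\|=\|\bar B+(w^2-1)\Delta\|\le\|\bar B\|+w^2\|\Delta\|.$$

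Positive semidefinite matrices $X,X'$ satisfy the Powers–Størmer type inequality $\|(X-X')^2\|\le\|X^2-X'^2\|$. To see this, let $v$ be a unit eigenvector of $X-X'$ with eigenvalue $\mu$. Then
$$|v^{\mathsf T}(X^2-X'^2)v|=|\mu|\,v^{\mathsf T}(X+X')v\ge\mu^2.$$
Now square and sum over an orthonormal eigenbasis.

Parseval's identity also gives $0\preceq\Delta\preceq\mathbb E_z(B_z^{1/2}-\bar B^{1/2})^2$. Hence $\|\Delta\|^2\le\mathbb E_z\|B_z-\bar B\|^2$.

The Fourier coefficient of $z\mapsto B_z$ at $\chi$ equals that of $B$ at the character $y\mapsto\chi(\eta(ay))$. For $\chi\ne1$ and uniform $a\ne0$, this is a uniform nontrivial character of $Y$. Writing $D^2=\mathbb E_y\|B(y)-\bar B\|^2$, we obtain
$$\mathbb E_a\|\Delta\|^2\le\frac{|\Sigma|-1}{|Y|-1}D^2\le\frac{D^2}{Nw^4}.$$
The triangle and Cauchy–Schwarz inequalities now give
$$\mathbb E_a\|\Gamma_a\|^2\le\big(\|\bar B\|+D/\sqrt N\big)^2\le(1+1/N)\,\mathbb E_y\|B(y)\|^2.$$

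This argument works for matrices of any order, so we can apply it to the coordinates $1,\dots,N$ in turn. At step $i$, fix $a_1,\dots,a_{i-1}$ and $y_{i+1},\dots,y_N$, and view the matrix from the previous step as a function of $y_i$.

The identities compose to give (4), since they are linear and the $y_i$ are independent given $a\circ y=z$. The mean squared norm grows by a factor of at most $(1+1/N)^N\le3$. ■

### 4.5. Analysis

*Proof of Theorem 1.2:* Let $d=\Omega(k)$ be the order in Lemma 4.1(ii). Consider a semidefinite relaxation of size $r$, where $r+1\le2^d/36$. We may assume that $c=\max_a\mathrm{val}(S_a)$ is finite.

By the factorization theorem for semidefinite lifts [13], [16], there are positive semidefinite matrices $A(a)$ and $B(y)$, of order at most $r+1$, with
$$c-|S_a\cap R(y)|=\operatorname{tr}(A(a)B(y)).\tag{5}$$
This is conic duality on the smallest face of the semidefinite cone containing the feasible matrices. One extra diagonal entry absorbs $c-\mathrm{val}(S_a)$.

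Let $\bar A=\mathbb E_aA(a)$. Restrict to the range of $\bar A$, and replace $A(a)$ and $B(y)$ by $\bar A^{-1/2}A(a)\bar A^{-1/2}$ and $\bar A^{1/2}B(y)\bar A^{1/2}$. This preserves (5), and makes $\mathbb E_aA(a)$ the identity.

Averaging (5) over $a$ now gives $\|B(y)\|\le\operatorname{tr}B(y)\le c$. By Lemma 4.4 and Markov's inequality, some key $a$ has
$$\operatorname{tr}A(a)\le3(r+1),\qquad\|\Gamma_a\|\le3c.$$

Fix this key. The numbers $\gamma_{\chi\chi'}=\operatorname{tr}(A(a)\Gamma_a[\chi,\chi'])$ form a positive semidefinite matrix, and $|\gamma_{\chi\chi'}|\le9(r+1)c$. Let $F(z)$ be the mean of $|S_a\cap R(y)|$ given $a\circ y=z$. By (4) and (5),
$$c-F=\sum_{\chi,\chi'}w^{-|\chi|-|\chi'|}\,\gamma_{\chi\chi'}\,\chi\chi'.\tag{6}$$

Extend $\tilde{\mathbb E}$ to all functions by setting $\tilde{\mathbb E}\chi=0$ when $|\chi|>2d$. A character with $|\chi|\le2d$ is a product $\chi'\chi''$ of two characters of degree at most $d$. Since $\tilde{\mathbb E}(\chi'\pm\chi'')^2\ge0$, we have $|\tilde{\mathbb E}\chi|\le1$ for every $\chi$.

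Apply $\tilde{\mathbb E}$ to (6). The terms with $|\chi|,|\chi'|\le d$ form a sum of squares of functions of degree at most $d$, so their total is nonnegative.

There are at most $(N|\Sigma|)^j=(w/2)^j$ characters with $|\chi|=j$. Hence $\sum_\chi w^{-|\chi|}\le2$ and $\sum_{|\chi|>d}w^{-|\chi|}\le2^{-d}$. The remaining terms therefore contribute at least $-4\cdot2^{-d}\cdot9(r+1)c\ge-c$. We conclude that $\tilde{\mathbb E}F\le2c$.

On the other hand, (3) shows that $F-\frac Q2\sum_e\mathrm{sat}_e$ is a sum of nonnegative functions of two coordinates. So $\tilde{\mathbb E}F\ge Qh/2$, and
$$c\ge Qh/4=QNk/8.$$
By Lemma 4.3 the gap is $\Omega(k)$. Both $k$ and $d$ are $n^{\Omega(1)}$, so the theorem holds for a sufficiently small $\delta>0$. ■

## 5. Conclusions

With congestion 2, the flow relaxation has a constant gap in planar graphs [17]. With congestion 1, every small linear or semidefinite extended formulation has a polynomial gap.

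For polynomial-size linear relaxations in planar graphs, the best exponent lies between $1/10$ and $1/2$, and it would be interesting to determine it. Our semidefinite exponent is very small, and we have not tried to optimize it. The theorems do not cover exponentially large programs solved by separation, or constraints tailored arbitrarily to the requested pairs.
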